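# Logarithmic-Size MIP Relaxations with Nearly the Fewest Simplices for Polynomial and Trigonometric Constraints on a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a feasible system of equations and inequalities on a box, built from polynomials and from exponentials, sines and cosines of linear forms. Let $N(\varepsilon)$ be the least number of simplices whose union contains the solutions and violates the system by at most $\varepsilon$. The standard formulation of such a union has $\lceil\log_2N(\varepsilon)\rceil$ binary variables, but its total size is of order $N(\varepsilon)$ or more.

We prove that the limit $\kappa=\lim_{\varepsilon\to0}\log N(\varepsilon)/\log(1/\varepsilon)$ exists. For every $\eta>0$ and all small $\varepsilon$, we construct a mixed integer linear relaxation with error $\varepsilon$, at most $(\kappa+\eta)\log_2(1/\varepsilon)$ binary variables, and only $O(\log(1/\varepsilon))$ variables, constraints and nonzero coefficients. The feasible set needs no symmetry and may be singular.

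If $\kappa>0$, this size is optimal up to a constant factor. If all inequalities are linear or reverse convex, every mixed-binary convex relaxation, of any size, needs $(\kappa-o(1))\log_2(1/\varepsilon)$ binary variables. Our constants depend on the system and on $\eta$, and are very large. We also compute $\kappa$ for the nonconvex constraints of AC power flow.

# Chapter 1. Introduction

## 1.1 Literature Review

### 1.1.1 Piecewise Linear Relaxations and Folding

A nonconvex feasible set is often relaxed to a union of $N$ simplices. This union can be written as a mixed integer linear program (MILP) with $\lceil\log_2N\rceil$ binary variables [19, 20]. However, these formulations assign a continuous variable to every vertex, so their size typically grows as a power of $1/\varepsilon$. Choosing the pieces is also difficult. Optimal anisotropic meshes for smooth functions are surveyed in [8], and recent work [11] reports that no exact method is known for minimizing the number of pieces in several variables.

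For special constraints, the vertices need not be listed. Ben-Tal and Nemirovski [3] approximate the second order cone by a linear program of size $O(\log(1/\varepsilon))$, and Beach, Hildebrand and Huchette [2] give a MILP of that size for the parabola. Gomez Abejon [13] treats the conical surface, the helix, and the graphs of the sine and the exponential. His *folding* constructions use as few binary variables as the vertex formulations, with exponentially smaller total size. They rely on affine maps that carry one part of the feasible set onto another, and he asks which other constraints admit such formulations.

Logarithmic size alone is easy to reach for polynomials, by splitting them into quadratic operations [13] or by expanding variables in binary [5, 12]. But then the number of binary variables depends on the way the constraint is written. The number of binary assignments can be a large power of the number of pieces that the geometry requires. To our knowledge, no general construction keeps both the size and the number of pieces small.

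### 1.1.2 Set Cover and Hashing

We treat the choice of simplices as a set cover problem. Parallel greedy algorithms for set cover go back to Berger, Rompel and Shor [4]. Kuhn and Wattenhofer [15] showed that a constant number of rounds approximates the fractional dominating set problem within any fixed power of the maximum degree, and we borrow their two nested loops.

We also use the rounding of fractional covers by nets [7], the linear-size hash functions of Ishai, Kushilevitz, Ostrovsky and Sahai [14], and the classical idea of locating a root through the roots of the derivatives [9]. Our main observation is that a constant number of greedy rounds can be carried out inside semialgebraic geometry. A nearly optimal cover is therefore described by finitely many formulas that do not depend on $\varepsilon$.

## 1.2 Contributions

The dimension is fixed throughout, and coefficients may be arbitrary real numbers.

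1. Suppose that a union of $N$ simplices lies between two semialgebraic subsets $A\subseteq B$ of the unit cube. Then a MILP of size $O(\log(1/\varepsilon))$, with $\log_2N+\eta\log_2(1/\varepsilon)+O(1)$ binary variables, describes a set between $A$ and the $\varepsilon$-neighborhood of $B$. The constants depend only on $\eta$, the dimension, and the number and degrees of the defining polynomials (Theorem 3.1).

2. For a fixed constraint on a box, which may also involve exponentials, sines and cosines of linear forms, the exponent $\kappa$ exists. It is attained up to any $\eta>0$ by MILPs of size $O(\log(1/\varepsilon))$ (Theorem 3.2).

3. This size has optimal order when $\kappa>0$. For equations, linear inequalities and reverse convex inequalities, the constant $\kappa$ is optimal among all mixed-binary convex formulations (Theorem 3.3).

4. The nonconvex constraints of AC power flow, on a connected network with $b\ge2$ buses and nondegenerate bounds, have $\kappa=b-\frac12$ (Theorem 4.1).

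## 1.3 Outline

Chapter 2 gives the definitions and tools. Chapter 3 builds the cover, translates it into a MILP, and proves the lower bounds. Chapter 4 applies the results to optimal power flow, and Chapter 5 discusses their limitations.

# Chapter 2. Preliminaries

## 2.1 MIP Relaxations and Their Size

After an affine change of variables, the box is $X=[0,1]^d$. Logarithms are in base 2, and distances are in the maximum norm. For $Z\subseteq\mathbb R^d$ we write
$$Z^r=\{x\in X:\operatorname{dist}(x,Z)\le r\}.$$

Let $k=d(d+1)$. A vector $s=(s_0,\dots,s_d)\in\mathbb R^k$ defines a possibly degenerate *simplex* $T(s)=\operatorname{conv}\{s_0,\dots,s_d\}$. For $A,B\subseteq X$, let $N(A,B)$ be the least number of simplices whose union contains $A$ and is contained in $B$. A polytope given by $O(1)$ inequalities, such as $T(s)^r$, is a union of $O(1)$ simplices.

A *mixed-binary convex formulation* of $R\subseteq\mathbb R^d$ is a convex set $K$ such that
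$$R=\{x:\exists y,\ \exists z\in\{0,1\}^v,\ (x,y,z)\in K\}.$$
It is a MILP if $K$ is given by linear constraints. Its *size* is then the total number of variables, constraints and nonzero coefficients.

**Definition 2.1 (Elementary Constraint)** An *exponential polynomial* is a polynomial in the coordinates of $x$ and in exponentials, sines and cosines of linear forms. A constraint $g(x)\le0$ is *elementary* if $g=G(e_1,\dots,e_p)$, where the $e_i$ are exponential polynomials and $G:\mathbb R^p\to\mathbb R$ is continuous and semialgebraic.

Put $F(\varepsilon)=\{x\in X:g(x)\le\varepsilon\}$ and $F=F(0)$, which we assume is nonempty. An *$\varepsilon$-relaxation* is a set $R$ with $F\subseteq R\subseteq F(\varepsilon)$. We write $N(\varepsilon)=N(F,F(\varepsilon))$.

A system of equations and inequalities becomes one elementary constraint if we let $g$ be the largest violation. We may also take for $g$ the distance to any nonempty closed semialgebraic subset of $X$.

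## 2.2 Semialgebraic Families

A set has *complexity* at most $D$ if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. A family of sets $Z_\omega$ is *semialgebraic* if $\{(\omega,x):x\in Z_\omega\}$ is semialgebraic, and similarly for families of maps. We use three standard facts [6].

**(F1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic.

**(F2)** A semialgebraic subset of $\mathbb R^n\times[0,1]$ is a finite disjoint union of graphs and bands $\{(y,t):y\in Y,\ a(y)<t<b(y)\}$, with $Y,a,b$ semialgebraic. In particular, the members of a semialgebraic family of subsets of a cube meet each axis-parallel line in a bounded number of points and intervals.

**(F3)** A continuous semialgebraic function on $\mathbb R^n$ is Hölder continuous on compact sets.

A set is *definable* if it is given by a first-order formula in polynomials and in entire functions restricted to compact boxes. We need the following facts about such sets [10, 17].

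**(F4)** A definable subset of $\mathbb R$ is a finite union of points and intervals.

**(F5)** If $f_1,f_2$ are continuous and definable on $X$, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^n\le C|f_1|$ for some $n$ and $C$.

**(F6)** A bounded definable set of dimension $n$ is the union of the images of finitely many maps on $(0,1)^n$ with bounded $C^2$ norm.

## 2.3 Arithmetic in a MILP

A function $a:\{0,1\}^v\to\mathbb R$ has *cost* at most $c$ if, for every $K>0$, there is a linear system of size at most $c$ with the following property. Its variables are some of the $z_j$, two scalars $w,w'$, and continuous auxiliary variables. For binary $z$ and $|w|\le K$, it is feasible exactly when $w'=a(z)w$.

**Lemma 2.1**

(a) *Constants have cost $O(1)$. A fixed polynomial in functions of cost $O(\ell)$ has cost $O(\ell)$.*

(b) *An affine combination of $\ell$ bits computed from $z$ by a Boolean circuit with $O(\ell)$ gates of fan-in two has cost $O(\ell)$.*

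(c) *If $e$ is a fixed exponential polynomial and $h_1,\dots,h_\ell$ are any vectors, then $e(\sum_jz_jh_j)$ has cost $O(\ell)$.*

**Proof 2.1** For (a), add or compose the systems. All intermediate values are bounded, since $z$ takes finitely many values.

For (b), if $\beta\in\{0,1\}$ and $|w|\le K$, then $w'=\beta w$ is equivalent to Glover's inequalities [12]
$$|w'|\le K\beta,\qquad|w-w'|\le K(1-\beta).$$
These also model AND gates, and NOT gates are linear. Hence every gate is represented by a continuous variable that is forced to take the correct binary value. We multiply $w$ by each output bit and take the required combination.

Part (c) is the folding construction of [13]. The translates of $e\ne0$ span a finite-dimensional space. If $f$ is a basis whose first element is $e$, then $f(x+h)=\Lambda(h)f(x)$ for suitable matrices $\Lambda(h)$. Set
$$\xi_0=wf(0),\qquad\xi_j=\xi_{j-1}+(\Lambda(h_j)-I)(z_j\xi_{j-1}).$$
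Each step has size $O(1)$, and $\xi_\ell=wf(\sum_jz_jh_j)$. $\square$

None of these operations introduces a new binary variable.

# Chapter 3. Covering Constructions

From now on, one coordinate of the parameter $\omega$ is a number $\lambda>1$. The phrase "for large $\lambda$" means for $\lambda\ge\lambda_0$. Both $\lambda_0$ and the constants $C$ may depend on the families and integers that have been fixed, but never on $\omega$.

## 3.1 Approximate Volumes

The volume of $Z_\omega$ need not be a semialgebraic function of $\omega$. However, we only need it up to a factor of $\lambda$.

**Lemma 3.1**

*Let $Z_\omega\subseteq[0,1]^n$ be a semialgebraic family and $M$ a positive integer. There are finitely many rationals $m_i$ and semialgebraic families of disjoint cells $Z_{\omega,i}\subseteq Z_\omega$ that cover all but volume $C\lambda^{-M}$ of $Z_\omega$. The nonempty cells have semialgebraic families of bijections $\psi_{\omega,i}:(0,1)^n\to Z_{\omega,i}$ such that, for every Borel set $W\subseteq(0,1)^n$,*
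$$\lambda^{-m_i}\operatorname{vol}W\le\operatorname{vol}\psi_{\omega,i}(W)\le\lambda^{-m_i+1/2}\operatorname{vol}W.\tag{3.1}$$

**Proof 3.1** Fix a rational $\sigma>0$. We prove the statement with $n\sigma$ in place of $1/2$ by induction on $n$, and then take $\sigma=1/(2n)$. The case $n=0$ is trivial.

Apply (F2) in the last coordinate and discard the graphs. In the base of each band, discard the points where $b-a\le\lambda^{-M}$. Split the rest of the base into finitely many parts, on each of which
$$\lambda^{-j\sigma}<b-a\le\lambda^{-(j-1)\sigma}$$
for one $j\in\{1,\dots,\lceil M/\sigma\rceil\}$.

Apply the induction hypothesis to each part, and extend each resulting map $\psi'$ by
$$\psi(t',t)=\big(y,\ (1-t)a(y)+tb(y)\big),\qquad y=\psi'(t').$$
Fubini's theorem gives the two volume bounds, with $m_i$ increased by $j\sigma$. Since $b-a\le1$, the total volume lost is at most $C\lambda^{-M}$. $\square$

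**Lemma 3.2**

*Let $Z_\omega\subseteq[0,1]^n$ be a semialgebraic family, and let $\tau(\omega)\ge\lambda^{-M}$ be semialgebraic. There is a semialgebraic condition on $\omega$, which we call "$Z_\omega$ passes the test $\tau$", such that for large $\lambda$*
$$\operatorname{vol}Z_\omega\ge\tau\ \Rightarrow\ Z_\omega\text{ passes the test }\tau\ \Rightarrow\ \operatorname{vol}Z_\omega\ge\tau/\lambda.$$

**Proof 3.2** Apply Lemma 3.1 with $M+1$, and let $V(\omega)$ be the sum of $\lambda^{-m_i}$ over the nonempty cells. This function is semialgebraic, and
$$V\le\operatorname{vol}Z_\omega\le\lambda^{1/2}V+C\lambda^{-M-1}.$$
The required condition is $V\ge\tau/\lambda$. $\square$

## 3.2 Greedy Construction

Fix a positive integer $M$ and semialgebraic families $A_\omega,B_\omega\subseteq X$. Put $\delta=\lambda^{-M}$. We assume that another coordinate of $\omega$ is a number $\nu\in[1,\delta^{-d-1}]$, which serves as an estimate for $N(A_\omega,B_\omega)$. The simplices that we may use are indexed by
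$$S_\omega=\{s\in[0,1]^k:T(s)\subseteq B_\omega^\delta\}.$$
For a family of maps $\psi_{\omega,j}:(0,1)^k\to[0,1]^k$ and a point $x$, define
$$W_{\omega,j}(x)=\{t:\psi_{\omega,j}(t)\in S_\omega,\ \ x\in T(\psi_{\omega,j}(t))^{3\delta}\}.$$

**Proposition 3.1**

*There are finitely many semialgebraic families $\psi_{\omega,j}$ with the following property. If $\lambda$ is large and $N(A_\omega,B_\omega)\le\nu$, then every $x\in A_\omega$ satisfies $\operatorname{vol}W_{\omega,j}(x)\ge\lambda^{-5}/\nu$ for some $j$.*

The exponent 5 does not depend on $M$. By increasing $M$, we can make $\lambda^5$ an arbitrarily small power of $1/\delta$.

**Proof 3.3** We omit $\omega$ from the notation, and say that $s$ *covers* $x$ if $x\in T(s)^{2\delta}$.

Start with $U=A^\delta$, and run phases $a=0,\dots,dM$. Each phase begins by setting $S'=S$, and then has steps $b=0,\dots,kM$. A step consists of two operations:

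1. Keep in $S'$ only those $s$ for which $\{x\in U:s\text{ covers }x\}$ passes the test $\lambda^{-a-1}/\nu$.
2. Remove from $U$ those $x$ for which $\{s\in S':s\text{ covers }x\}$ passes the test $\lambda^{-b-1}$.

The number of steps is fixed, so Lemma 3.2 shows that all these sets form semialgebraic families. Apply Lemma 3.1, with the integer $kM+3$, to the set $S'$ of every step. The maps $\psi_j$ are all the resulting bijections, defined as zero when their cell is empty. So far, we have assumed nothing about $N(A,B)$.

Now let $\lambda$ be large and $N(A,B)\le\nu$. We claim that between the two operations of step $(a,b)$:

(i) $S'$ contains every $s\in S$ that covers volume at least $\lambda^{-a-1}/\nu$ of $U$;

(ii) for each $x\in U$, the elements of $S'$ that cover $x$ have volume at most $\lambda^{-b}$;

(iii) $\operatorname{vol}U\le\lambda^{-a}$.

Property (i) holds because $U$ only shrinks, so such an $s$ has passed every test in this phase. Property (ii) is trivial for $b=0$. For $b>0$, it holds because $x$ failed the previous test and $S'$ only shrinks within a phase.

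Property (iii) is trivial for $a=0$. To prove it for the next phase, take a cover $T(s^1),\dots,T(s^N)$ of $A$ inside $B$, with $N\le\nu$. The sets $T(s^i)^\delta$ cover $A^\delta$. The box
$$Q_i=\{s\in[0,1]^k:|s-s^i|\le\delta\}$$
lies in $S$ and has volume at least $\delta^k$. Each of its elements covers all of $T(s^i)^\delta$.

Suppose that some $x\in T(s^i)^\delta$ remains in $U$ at the end of phase $a$. It failed the test $\lambda^{-kM-1}<\delta^k$, so $Q_i$ is not contained in $S'$. Applying (i) to an element of $Q_i\setminus S'$ gives
$$\operatorname{vol}\big(U\cap T(s^i)^\delta\big)<\lambda^{-a-1}/\nu.$$
Summing over $i$ gives $\operatorname{vol}U\le\lambda^{-a-1}$ at the end of the phase, which proves the claim.

Next, we measure in two ways the pairs $(s,x)\in S'\times U$ in which $s$ covers $x$. Every $s\in S'$ has just passed its test, so (ii) and (iii) give
$$\operatorname{vol}S'\cdot\lambda^{-a-2}/\nu\le\lambda^{-a}\lambda^{-b},\qquad\text{that is,}\qquad\operatorname{vol}S'\le\nu\lambda^{2-b}.\tag{3.2}$$

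Let $x'$ be removed in this step. The set $Y\subseteq S'$ of elements that cover $x'$ has volume at least $\lambda^{-b-2}$. The cells of $S'$ miss volume at most $C\lambda^{-kM-3}$, so one of them meets $Y$ in volume at least $\lambda^{-b-2}/C$. Let $\psi_j$ and $m_j$ belong to that cell. By (3.1) and (3.2), $\lambda^{-m_j}\le\nu\lambda^{2-b}$. Hence
$$\operatorname{vol}\psi_j^{-1}(Y)\ge\frac{\lambda^{m_j-1/2}\,\lambda^{-b-2}}{C}\ge\frac{\lambda^{-9/2}}{C\nu}\ge\frac{\lambda^{-5}}{\nu}.$$

Finally, after the last phase we have $\operatorname{vol}U\le\lambda^{-dM-1}<\delta^d$. For any $x\in A$, the set $\{x\}^\delta\subseteq A^\delta$ has volume at least $\delta^d$, so it contains a removed point $x'$. For that point, $\psi_j^{-1}(Y)\subseteq W_j(x)$. $\square$

## 3.3 Sampling and Evaluation

We need about $\nu$ values of $t$ that meet the sets $W_{\omega,j}(x)$, and we must generate them with a small circuit.

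**Lemma 3.3**

*Fix a semialgebraic family of subsets of $(0,1)^k$ and a positive integer $n$, and let $\lambda$ be large. Consider at most $\lambda^n$ members of the family, each of volume at least $p$, where $\lambda^{-n}\le p\le1$. There are points $t(z)\in(0,1)^k$, indexed by $z\in\{0,1\}^{\lceil\log(\lambda/p)\rceil}$, that meet all these members and whose coordinates have cost $O(\log\lambda)$.*

**Proof 3.4** We first recall the hash functions of [14]. Fix $r$. By [18] and the distance amplification of [1], there is a constant $q$ with the following property. For every $\ell$, some linear map $E:\mathbb F_2^\ell\to(\mathbb F_2^q)^m$, with $m=O(\ell)$, is computed by $O(\ell)$ XOR gates, and $E(z)$ has at most $m/(r+1)$ zero symbols whenever $z\ne0$. Reversing the circuit computes the transpose $E^T$ with $O(\ell)$ gates.

Choose independent uniformly random functions $H_i:\mathbb F_2^q\to\mathbb F_2^q$, and put
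$$h(z)=E^T\big(H_1(E(z)_1),\dots,H_m(E(z)_m)\big).$$
Every outcome has a circuit with $O(\ell)$ gates.

Take distinct $z_1,\dots,z_r$ and any $a_1,\dots,a_r\in\mathbb F_2^\ell$ with $a_1\ne0$. At some position $i$, the symbols $E(a_1)_i$ and $E(z_1-z_j)_i$, for $j>1$, are all nonzero. The random symbol $H_i(E(z_1)_i)$ then occurs exactly once in $\sum_j\langle a_j,h(z_j)\rangle$, with a nonzero coefficient. This sum is therefore uniform, so the values of $h$ are uniform and $r$-wise independent.

Now take $r=2n+2$, $\ell'=\lceil(n+1)\log\lambda\rceil$ and $\ell=k\ell'$. Pad $z$ with zeros, and let $t(z)$ be the center of the dyadic cube of side $2^{-\ell'}$ indexed by $h(z)$. Lemma 2.1(b) gives the cost.

Let $W$ be one of the given sets. Discretizing one coordinate at a time and using (F2), we see that the fraction of cube centers in $W$ is $\operatorname{vol}W-O(2^{-\ell'})\ge p/2$. Thus the number $Y$ of indices $z$ with $t(z)\in W$ has mean $\mu\ge\lambda/2$. Its $r$-th central moment equals that of a binomial variable, which is $O(\mu^{r/2})$. Hence $\Pr(Y=0)=O(\lambda^{-n-1})$, and a union bound completes the proof. $\square$

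Lemma 2.1 evaluates polynomials, but the maps $\psi_{\omega,j}$ are only semialgebraic. Encoding all the digits of their values would take too many binary variables. Instead, we encode a few leading digits and recover the rest by Newton's method.

**Lemma 3.4**

*Let $\varphi:\mathbb R^n\to[0,1]^k$ be semialgebraic, and let $\eta>0$. There are finitely many rational maps $\rho(y,u)$ with the following property. For all small $\delta$, there is a vector $u(z)$ that depends on at most $\eta\log(1/\delta)$ bits and has coordinates of cost $O(\log(1/\delta))$. For every $y$, some $\rho$ and some $z$ give a nonzero denominator and*
$$|\rho(y,u(z))-\varphi(y)|\le\delta.$$

**Proof 3.5** We may treat one coordinate of $\varphi$, after dividing $\eta$ by $k$. Its graph is described by the signs of finitely many polynomials $P(y,t)$, of degree at most $q$ in $t$. For each $y$, the number $\varphi(y)$ is a root of some nonzero $P(y,\cdot)$. Otherwise the graph would contain a vertical interval.

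Put $\mu=\delta^{-\eta/(2q)}$ and $\delta'=3^{-q}\delta$. A *guess* is a number $m2^{-j}$, with integers $|m|\le2\mu$ and $0\le j\le\log(2\mu/\delta')$. For small $\delta$, every number with absolute value in $[\delta',2^{q+1}]$ is approximated by a guess with relative error at most $1/\mu$. The vector $u$ consists of $q$ guesses. Writing each $m$ and $j$ in binary takes
$$\tfrac\eta2\log(1/\delta)+O(\log\log(1/\delta))$$
bits in total, and Lemma 2.1 gives the cost.

Let $Q$ be $P(y,\cdot)$ or one of its derivatives, of exact degree $i\ge1$. We show by induction on $i$ that each real root $r$ of $Q$ with $|r|\le2^{q-i}$ is approximated within $3^i\delta'$ by a rational expression in $y$ and at most $i$ guesses.

Let $c$ be the point nearest to $r$ among $0$ and the real roots of $Q',\dots,Q^{(i-1)}$, and put $\Delta=|r-c|$. Then $\Delta\le|r|$ and $|c|\le2|r|$. By induction, we have an approximation $\tilde c$ of $c$ within $3^{i-1}\delta'$; if $c=0$, we take $\tilde c=0$.

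If $\Delta\le2\cdot3^{i-1}\delta'$, we use $\tilde c$ itself. Otherwise $\delta'\le|r-\tilde c|\le2\Delta$, so some guess $u_i$ satisfies
$$|\tilde c+u_i-r|\le2\Delta/\mu.$$

Consider $H(t)=Q'(r+\Delta t)$. Neither $H$ nor any of its derivatives changes sign on $(-1,1)$. The polynomials with this property, degree less than $q$, and unit norm form a compact set. None of them vanishes at $0$, since at a zero of order $m$ the derivative of order $m-1$ changes sign. Hence the coefficients of $H/H(0)$ are bounded in terms of $q$.

It follows that, in the coordinate $t$, a Newton step for $Q$ is defined for $|t|\le1/C$ and produces a point of absolute value at most $Ct^2$. Starting at $\tilde c+u_i$, the error after $j$ steps is at most $\Delta(2C/\mu)^{2^j}$. For small $\delta$, this is below $\delta'$ with $j$ depending only on $q$ and $\eta$. This completes the induction.

The final expression is determined by the choice of $P$, of the derivatives, and of the cases above, so there are finitely many expressions. Clearing denominators only multiplies by quantities that are nonzero at the chosen $(y,u)$. $\square$

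## 3.4 MILP Formulations

We keep the notation of Section 3.2. A parameter $\omega$ is *good* if every $x\in A_\omega$ satisfies $\operatorname{vol}W_{\omega,j}(x)\ge\lambda^{-6}/\nu$ for some $j$.

**Proposition 3.2**

*Let $\omega(z^0)$, for $z^0\in\{0,1\}^{v_0}$, be good parameters with the same $\lambda$ and $\nu$. Suppose that $v_0$ and the costs of the coordinates of $\omega(z^0)$ are $O(\log\lambda)$. For large $\lambda$, there is a MILP of size $O(\log\lambda)$, with at most $v_0+\log\nu+9\log\lambda$ binary variables, that describes a set $R$ with*
$$\bigcup_{z^0}A_{\omega(z^0)}\subseteq R\subseteq\bigcup_{z^0}B_{\omega(z^0)}^{7\delta}.$$
*Each feasible binary assignment contributes one polytope $T(s)^{5\delta}$.*

**Proof 3.6** Partition $X$ into $\lceil1/\delta\rceil^d$ equal cubes. For each $z^0$, choose a point of $A_{\omega(z^0)}$ in every cube that meets this set. For each chosen point $x$, select a set $W_{\omega(z^0),j}(x)$ of volume at least $\lambda^{-6}/\nu$.

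There are $\lambda^{O(1)}$ selected sets, and $\nu\le\lambda^{O(1)}$. Lemma 3.3 gives points $t(z^1)$ that meet all of them, where $z^1$ has $\lceil\log(\nu\lambda^7)\rceil$ bits. Thus every point of $A_{\omega(z^0)}$ lies in $T(s)^{4\delta}$ for some
$$s=\psi_{\omega(z^0),j}(t(z^1))\in S_{\omega(z^0)}.$$

Apply Lemma 3.4, with $\eta=1/M$, to each map $(\omega,t)\mapsto\psi_{\omega,j}(t)$, extended by zero outside its domain. It gives a rational map $\rho$ and a string $z^2$ of at most $\log\lambda$ bits such that $\tilde s=\rho(\omega,t,u(z^2))$ is within $\delta$ of $s$. Then
$$T(s)^{4\delta}\subseteq T(\tilde s)^{5\delta}\subseteq T(s)^{6\delta}\subseteq B_\omega^{7\delta}.\tag{3.3}$$

Other binary assignments may produce invalid simplices, so the MILP has to reject them. Write $\rho=(P_0/Q,\dots,P_d/Q)$, where the $P_i$ are polynomial maps into $\mathbb R^d$. By (F1), the condition
$$Q(\omega,t,u)\ne0\quad\text{and}\quad T(\rho(\omega,t,u))^{5\delta}\subseteq B_\omega^{7\delta}\tag{3.4}$$
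is a fixed finite disjunction of systems of polynomial conditions $H=0$ and $H'>0$.

A *case* is a choice of $j$, of $\rho$, and of one of these systems. Substitute $\omega(z^0)$, $t(z^1)$ and $u(z^2)$, so that all the polynomials become functions of $z=(z^0,z^1,z^2)$. Let $\gamma>0$ be a lower bound for the positive values taken by the functions $H'(z)$. For each case, impose
$$
\begin{aligned}
&\text{(a)}\quad H(z)=0,\qquad H'(z)\ge\gamma\qquad\text{for all conditions of the case,}\\
&\text{(b)}\quad Q(z)\,y=\sum_{i=0}^dP_i(z)\,w_i,\qquad\sum_{i=0}^dw_i=1,\qquad w\ge0,\\
&\text{(c)}\quad x\in X,\qquad|x-y|\le5\delta.
\end{aligned}\tag{3.5}
$$

The variables $y$ and $w$ are bounded, so Lemma 2.1 turns (3.5) into a linear system of size $O(\log\lambda)$. For binary $z$ satisfying (a), it describes exactly $T(\tilde s)^{5\delta}$. We join the $O(1)$ cases by big-M constraints. They share $x$ and $z$, and need $O(1)$ further binary variables.

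The first inclusion follows from (3.3) and the second from (3.4). The number of binary variables is at most $v_0+\log\nu+8\log\lambda+O(1)$. $\square$

**Theorem 3.1**

*For all $d$, $D$ and $\eta>0$ there is a constant $C$ with the following property. Let $\emptyset\ne A\subseteq B\subseteq[0,1]^d$ have complexity at most $D$, with $N(A,B)$ finite, and let $0<\varepsilon\le\frac12$. Then some set $R$ with $A\subseteq R\subseteq B^\varepsilon$ has a MILP formulation of size at most $C\log(1/\varepsilon)$, with at most*
$$\log N(A,B)+\eta\log(1/\varepsilon)+C$$
*binary variables.*

**Proof 3.7** Take $M\ge9/\eta$, $\delta=\varepsilon/8$ and $\lambda=\delta^{-1/M}$. The pairs $(A,B^\delta)$ form one semialgebraic family. Its parameters are $\lambda$, the coefficients of the polynomials, and a label for the Boolean formulas.

Put $\nu=N(A,B^\delta)\le N(A,B)$. Triangulating the grid cubes that meet $A$ shows that $\nu\le d!\lceil1/\delta\rceil^d\le\delta^{-d-1}$ for large $\lambda$. By Proposition 3.1, the parameter is good. Proposition 3.2, with $v_0=0$, gives the MILP.

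If $\lambda$ is not large, then $\varepsilon$ is bounded below, and a union of $O(1)$ grid cubes suffices. $\square$

For an elementary constraint, we use folding to compute local Taylor coefficients and pass them to Proposition 3.2 as parameters.

**Theorem 3.2**

*For every elementary constraint with $F\ne\emptyset$, the limit*
$$\kappa=\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}$$
*exists and is finite. For every $\eta>0$ and all sufficiently small $\varepsilon$, some $\varepsilon$-relaxation has a MILP formulation of size $O(\log(1/\varepsilon))$ with at most $(\kappa+\eta)\log(1/\varepsilon)$ binary variables. The implied constant depends on the constraint and on $\eta$.*

**Proof 3.8** Define $\kappa$ as the lower limit, and assume that $\eta\le1$. Throughout the proof, $\varepsilon$ is small.

By (F3), there is a positive integer $n$ such that, for $\delta=\varepsilon^n$, the function $g$ changes by at most $\varepsilon$ over distances of at most $7\delta$. A grid then shows that $\kappa\le nd$. By (F5), applied to $\max(g,0)$ and the distance to $F$, there is a positive integer $n'$ with $F(2\delta^{n'})\subseteq F^\delta$.

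Choose a rational $\alpha\in(\kappa,\kappa+\eta/2)$ and an integer $M>4n(d+10)/\eta$. Put $\lambda=\delta^{-1/M}$ and $\nu=\varepsilon^{-\alpha}$, so that $1\le\nu\le\delta^{-d-1}$.

For $y\in X$, let $X_y=\{y\}^{1/\lambda}$. Let $g_y$ be obtained from $g$ by replacing each $e_i$ by its Taylor polynomial at $y$. By (F3), a sufficiently large fixed degree gives $|g_y-g|\le\delta^{n'}$ on $X_y$. Let $\omega(y,\varepsilon)$ consist of $\lambda$, $\nu$, $\varepsilon$, $y$ and the Taylor coefficients. The sets
$$A_\omega=\{x\in X_y:g_y(x)\le\delta^{n'}\},\qquad B_\omega=\{x\in X_y:g_y(x)\le3\varepsilon\}$$
belong to semialgebraic families in which these coefficients are free parameters. At $\omega=\omega(y,\varepsilon)$, they satisfy
$$F\cap X_y\subseteq A_\omega\subseteq F^\delta,\qquad F(2\varepsilon)\cap X_y\subseteq B_\omega,\qquad B_\omega^{7\delta}\subseteq F(5\varepsilon).\tag{3.6}$$
If simplices $T_i$ form an $\varepsilon$-relaxation, the polytopes $T_i^\delta\cap X_y$ cover $A_\omega$ and lie in $B_\omega$. Hence $N(A_\omega,B_\omega)\le CN(\varepsilon)$ for all $y$.

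Call $\varepsilon$ *successful* if, for all $y\in X$ and all $x\in A_{\omega(y,\varepsilon)}$, some $W_{\omega(y,\varepsilon),j}(x)$ passes the test $\lambda^{-5}/\nu$. Since $\alpha>\kappa$, there are arbitrarily small $\varepsilon$ with $CN(\varepsilon)\le\nu$. They are successful by Proposition 3.1. The set of successful $\varepsilon$ is definable, so (F4) shows that *every* sufficiently small $\varepsilon$ is successful. By Lemma 3.2, all the parameters $\omega(y,\varepsilon)$ are then good.

Let $y(z^0)$ run through the points of $[0,1)^d$ with $\lceil\log\lambda\rceil$ binary digits in each coordinate. The boxes $X_{y(z^0)}$ cover $X$. The Taylor coefficients are exponential polynomials in $y$, so they have cost $O(\log\lambda)$ by Lemma 2.1(c). Proposition 3.2 and (3.6) give a $5\varepsilon$-relaxation of size $O(\log(1/\varepsilon))$, with at most
$$\alpha\log(1/\varepsilon)+(d+10)\log\lambda\le\left(\kappa+\tfrac{3\eta}4\right)\log(1/\varepsilon)$$
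binary variables. Replacing $\varepsilon$ by $\varepsilon/5$ gives the required MILP.

Each binary assignment contributes $O(1)$ simplices, so $N(\varepsilon)=O(\varepsilon^{-\kappa-\eta})$. Since $\eta$ is arbitrary, the lower limit is a limit. $\square$

**Corollary 3.1**

*If $g$ is also Lipschitz on $X$, then $\kappa\le\frac12\dim F$.*

**Proof 3.9** Take the maps of (F6) and divide their domains into cubes of side about $c\sqrt\varepsilon$. Replace the image of each cube by its affine approximation, thickened by $O(c^2\varepsilon)$ within $X$. For small $c$, these $O(\varepsilon^{-\dim F/2})$ polytopes form an $\varepsilon$-relaxation. $\square$

## 3.5 Comparison with Other Formulations

A convex piece can be far more complicated than a simplex. For equations and reverse convex inequalities, this freedom does not improve the exponent.

**Theorem 3.3**

*Consider an elementary constraint with $F\ne\emptyset$ and exponent $\kappa$.*

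(a) *If $\kappa>0$, every MILP formulation of an $\varepsilon$-relaxation has size $\Omega(\log(1/\varepsilon))$.*

(b) *Suppose that $g=\max(|e_1|,\dots,|e_p|,f_1,\dots,f_r)$, where the $e_i$ are exponential polynomials and the $f_j$ are continuous and concave on $X$. Then every mixed-binary convex formulation of an $\varepsilon$-relaxation has at least $(\kappa-o(1))\log(1/\varepsilon)$ binary variables.*

**Proof 3.10** For (a), we count faces as in [3]. Let the MILP have $v$ binary variables and $m$ constraints. Each binary assignment gives a polyhedron with at most $2^m$ nonempty faces. Its projection is therefore a polytope with at most $2^m$ vertices, which is a union of at most $2^{m(d+1)}$ simplices. Hence $v+(d+1)m\ge\log N(\varepsilon)$.

For (b), we first show that, for all $c\in X$ and $|h|\le1$,
$$|e_i(c+(d+2)h)|\le C\max_{0\le t\le1}|e_i(c+th)|.\tag{3.7}$$
Write $e_i(x)=\sum_lp_l(x)\exp(\zeta_l\cdot x)$, with polynomials $p_l$ and $\zeta_l\in\mathbb C^d$. The function $t\mapsto e_i(c+th)$ is annihilated by $\prod_l(\frac{d}{dt}-\zeta_l\cdot h)^{1+\deg p_l}$. This is a monic differential operator of fixed order with bounded coefficients. Its solutions depend continuously on the coefficients and initial values, and no nonzero solution vanishes on all of $[0,1]$. Normalizing the initial values and using compactness gives (3.7).

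Now let $K\subseteq F(\varepsilon)$ be the closure of the convex set given by one feasible binary assignment. Let $T\subseteq K$ be a simplex of maximum volume in the affine hull of $K$. By maximality, the barycentric coordinates of every point of $K$ lie in $[-1,1]$. Hence $K$ lies in the simplex $T^*$ obtained by dilating $T$ about its centroid by the factor $d+2$. By (3.7), $|e_i|\le C\varepsilon$ on $T^*$.

For each $j$, the compact convex set $\{x\in X:f_j(x)\ge2\varepsilon\}$ is disjoint from $K$. Thus some closed half-space $H_j\supseteq K$ avoids it. The polytope $X\cap T^*\cap\bigcap_jH_j$ contains $K$, lies in $F(C\varepsilon)$, and is a union of $O(1)$ simplices.

Therefore $N(C\varepsilon)\le C2^v$, and the existence of the limit in Theorem 3.2 gives the bound. $\square$

For the constraints in (b) with $\kappa>0$, the least error achievable with $v$ binary variables is thus $2^{-v/\kappa+o(v)}$. The rate $4^{-v}$ discussed in [13] corresponds to $\kappa=\frac12$.

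# Chapter 4. Integer Programming Relaxations of Power Flow

Consider a connected network with $b\ge2$ buses and line set $\mathcal L$, and fix the reference angle $\theta_1=0$. Following [13], the nonconvex constraints of the polar formulation are
$$z_{ij}^2=c_{ii}c_{jj},\qquad c_{ij}=z_{ij}\cos(\theta_j-\theta_i),\qquad s_{ij}=z_{ij}\sin(\theta_j-\theta_i)\qquad\forall ij\in\mathcal L.\tag{4.1}$$
All these variables are continuous. We assume that the $c_{ii}$ range over nondegenerate positive intervals, and the remaining angles over nondegenerate intervals. The bounds on $z_{ij},c_{ij},s_{ij}$ keep $z_{ij}$ positive and are otherwise redundant. The error is the largest violation of (4.1).

**Theorem 4.1**

*Under these assumptions, system (4.1) has exponent $\kappa=b-\frac12$.*

**Proof 4.1** The feasible set has dimension $2b-1$, so Corollary 3.1 gives the upper bound. For the lower bound we use midpoints, as in [16].

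Fix a spanning tree and one of its lines, $l$. The ratios $c_{jj}/c_{ii}$ and the differences $\phi_{ij}=\theta_j-\theta_i$ on the tree, together with $z_l$, are coordinates on $F$. Restrict them to a fixed cube of side less than 1 within their range.

Take two of these feasible points in the same simplex of an $\varepsilon$-relaxation. Their midpoint violates (4.1) by at most $\varepsilon$. Its violation of the first equation is
$$\tfrac14\Big(\sqrt{c_{ii}c'_{jj}}-\sqrt{c'_{ii}c_{jj}}\Big)^2,$$
so each ratio differs by $O(\sqrt\varepsilon)$. On each line, the other two residuals form a complex number with the same modulus as
$$\frac{z+z'}2\Big(\cos\frac{\phi'-\phi}2-1\Big)+\mathrm i\,\frac{z'-z}2\sin\frac{\phi'-\phi}2.$$
Hence $|\phi'-\phi|=O(\sqrt\varepsilon)$ and $|z'-z|\,|\phi'-\phi|=O(\varepsilon)$ on every line of the tree.

Project the points under consideration in one simplex onto the $(z_l,\phi_l)$ plane. Let $h$ be the width of the projection in the $\phi_l$ direction, and suppose that $h>0$. Every point differs in $\phi_l$ by at least $h/2$ from one of the two points attaining this width. Its coordinate $z_l$ is therefore within $O(\varepsilon/h)$ of one of two values. The projection thus has area $O(\varepsilon)$, which also holds if $h=0$.

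Each of the other $2b-3$ coordinates varies by $O(\sqrt\varepsilon)$. One simplex therefore accounts for volume $O(\varepsilon^{b-1/2})$ of the cube, and $N(\varepsilon)=\Omega(\varepsilon^{-b+1/2})$. $\square$

By Theorems 3.2 and 3.3, the optimal number of binary variables is $(b-\frac12+o(1))\log(1/\varepsilon)$, whatever the number of lines. In comparison, the formulation of [13] uses two separate folding constructions for every line.

The theorems still apply after we add the linear power balance equations and the generation limits, provided that the system remains feasible. The feasible set may then be singular, and it has no explicit parametrization in general. Suppose that there are $b_g$ generator buses, including the reference bus, and that their complex voltages determine all other variables up to finitely many choices. Then $\dim F\le2b_g-1$. Hence $(b_g-\frac12+\eta)\log(1/\varepsilon)$ binary variables suffice at logarithmic size, however many load buses the fixed network has.

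# Chapter 5. Conclusions and Future Work

Self-similarity is not necessary for compact formulations. Every feasible elementary constraint on a box has MILP relaxations of logarithmic size that use at most $\varepsilon^{-\eta}$ times the minimum number of simplices, for any fixed $\eta>0$ and small $\varepsilon$. For equations and reverse convex inequalities, even convex formulations of unlimited size cannot improve the leading constant in the number of binary variables.

These results are asymptotic. Repeated quantifier elimination makes the constants grow very quickly with $d$ and $1/\eta$, and we make no claim about numerical conditioning or the strength of the linear relaxation. It would be useful to find explicit constructions that come close to $\kappa$ with moderate constants.

Three theoretical questions remain. First, we do not know whether the excess $\eta\log(1/\varepsilon)$ can always be replaced by $O(1)$ at logarithmic size. Second, our lower bounds concern binary variables, and do not cover general integer variables. Third, for arbitrary inequalities our benchmark is the best union of simplices. Larger convex pieces can do better, as the second order cone shows [3], and the optimal number of binary variables in a compact formulation of such constraints is open.
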